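# Convergence of Perturbation-Based Kernel Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenpairs of a large kernel matrix can be approximated by discarding some of its entries and correcting for them perturbatively. The Nyström method is the first-order case of this procedure. In this paper, we determine when the full perturbation series converges. We consider generic kernels, including the Gaussian kernel, on i.i.d. data, with a positive fraction of the entries retained independently of the data. We prove that the series of all eigenpairs converge, after a suitable rescaling, exactly when the pattern of retained entries is conditionally negative definite in the limit. Without rescaling, a quarter of the entries must be retained, and this constant is sharp. We also compute the limiting radius of convergence for the Nyström method. Its leading series converges when the sample contains more than a fraction $(1+\sqrt5)/4\approx0.809$ of the points, and diverges below that fraction.

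## 1 Introduction

Kernel PCA, spectral clustering and many dimensionality reduction algorithms require the leading eigenvectors of an $n\times n$ kernel matrix $K$. For large $n$ these are usually approximated, most often by the Nyström method [17], whose accuracy has been studied extensively [4].

Mitz and Shkolnisky [9] placed the Nyström method in a wider framework. They retain a symmetric subset of the entries of $K$, obtaining a matrix $K^s$, and correct the eigenpairs of $K^s$ to first order in $K-K^s$. Retaining a principal block gives the Nyström method, and other patterns give new schemes. They propose to choose a pattern that makes $\|K-K^s\|_2$ small, and leave the effect of eigenvalue crossovers open. Their framework raises a question that, to our knowledge, has not been asked: for which patterns does the perturbation series converge?

The available results for a general pair of matrices are sufficient conditions. Kato's criterion [5] asks that the norm of the perturbation be less than half the eigengap. Wahl [16] replaced the norm by a weighted norm. Stankewitz and Wahl [14] developed this approach to compare kernel matrices with their integral operators; see also [2]. These criteria cannot prove divergence, and we give a convergent example in which they fail for every eigenpair.

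In the other direction, it is classical that the radius of convergence is governed by collisions of eigenvalues at complex values of the perturbation parameter [5]. In many-body physics, the resulting divergence is attributed to intruder states [11], and the collisions of a given pair of matrices can be located numerically [7]. We use this mechanism, and locate the collisions analytically.

We make three contributions. First, we identify the limit of the radius of convergence as $n\to\infty$. Second, we characterize the patterns for which all the series can be made to converge, and find the smallest fraction of entries that allows this. Neither answer depends on the kernel or on the data distribution. Third, we obtain exact thresholds for concrete schemes. Retaining a diagonal block turns out to be a poor choice for convergence, and deleting one a good choice. For example, a block holding 64% of the entries gives only divergent series, while the remaining 36% give convergent series for all simple eigenvalues.

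Section 2 describes the setting, and Section 3 derives the limiting radius. Section 4 contains the characterization and the sharp density bound. Section 5 treats specific schemes, Section 6 evaluates the resulting formulas, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

In this section, we define the kernel matrices, their perturbation series, and limits of patterns. Throughout, "simple" means algebraically simple.

### 2.1 The kernel matrix

Let $x_1,x_2,\dots$ be i.i.d. with law $P$. Let $k$ be a measurable positive semidefinite kernel with $k(x,x)=1$, and set $K=\frac1n\big(k(x_a,x_b)\big)_{a,b\le n}$. Denote by $T$ the integral operator of $k$ on $L^2(P)$, and by $\lambda_1\ge\lambda_2\ge\cdots$ its eigenvalues. We always assume that the kernel is generic:

**(G)** For every $n$ and every nonzero polynomial $Q$ in $\binom n2$ variables, $Q\big((k(x_a,x_b))_{a<b}\big)\ne0$ almost surely.

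Under (G) all $\lambda_i$ are positive, since finite rank would force large off-diagonal minors of $K$ to vanish.

The Gaussian kernel $\exp(-\|x-y\|^2/\sigma)$ satisfies (G) whenever $P$ has a density on $\mathbb R^d$. Indeed, the monomials of $Q$ become exponentials of distinct quadratic forms in $(x_1,\dots,x_n)$. On a ray where these forms take distinct values, the exponentials are linearly independent. Thus $Q$ becomes a nonzero real-analytic function, whose zero set has measure zero.

### 2.2 The perturbation series

A *mask* is a deterministic symmetric matrix $M_n\in\{0,1\}^{n\times n}$, and $K^s$ is the entrywise product $M_n\circ K$. Random masks independent of the data are covered by conditioning. We allow a fixed weight $\gamma\ge1$ on the retained entries, and set

$$K(z)=\gamma K^s+z(K-\gamma K^s),\qquad z\in\mathbb C .$$

The framework of [9] has $\gamma=1$. Taking $\gamma$ to be the reciprocal of the retained fraction is the rescaling used for random sparsification in [1].

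Suppose that the $i$th largest eigenvalue of $K(0)$ is simple. Near $z=0$ it extends to an analytic eigenpair $(\lambda_{n,i}(z),u_{n,i}(z))$ of $K(z)$, normalized by $u^Tu=1$. The Taylor series of this pair is the *$i$th series*, and $R_{n,i}$ denotes its radius of convergence. If the eigenvalue is not simple, we set $R_{n,i}=0$. On any disc where the eigenvalue remains analytic and simple, the eigenvector is analytic too. This is because the spectral projection is analytic, symmetric and of rank one, and so equals $uu^T$.

We are interested in $z=1$. We say that the $i$th series *converges* if almost surely $\liminf_n R_{n,i}>1$. It *diverges* if almost surely $R_{n,i}<1$ for all large $n$.

### 2.3 Limits of masks

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. We write $M_n\to W$ if, for every finite simple graph $F$ on vertices $1,\dots,v$,

$$\frac1{n^v}\sum_{a_1,\dots,a_v}\ \prod_{rr'\in E(F)}(M_n)_{a_ra_{r'}}\longrightarrow\int_{[0,1]^v}\prod_{rr'\in E(F)}W(y_r,y_{r'})\,dy .$$

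Every sequence of masks has a convergent subsequence, and every graphon is the limit of a sequence of masks [8]. The *density* $q=\iint W$ is the limiting fraction of retained entries.

We also view $W$ as an integral operator on $L^2[0,1]$, and write $J$ for the operator with constant kernel $1$. Let $B$ be the compression of $W$ to the functions of mean zero, and set

$$\beta_+=\max\operatorname{spec}B\ \ge0,\qquad \beta_-=-\min\operatorname{spec}B\ \ge 0 .$$

We say that $W$ is of *negative type*, or conditionally negative definite, if $\beta_+=0$.

## 3 The limiting radius of convergence

In this section, we express the limit of $R_{n,i}$ in terms of the operators

$$W(z)=(1-z)\gamma W+zJ,\qquad L(z)=T\otimes W(z).$$

The nonzero eigenvalues of $L(z)$, with multiplicity, are the products of the $\lambda_j$ with the nonzero eigenvalues of $W(z)$. For real $z$, let $\theta_i(z)$ be the $i$th largest positive eigenvalue of $L(z)$, or $0$ if there is none.

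We use the regularized determinant of a Hilbert–Schmidt operator $X$ with eigenvalues $\mu_j$,

$$\det\nolimits_3(I-\zeta X)=\prod_j(1-\zeta\mu_j)\,e^{\zeta\mu_j+\zeta^2\mu_j^2/2}.$$

It is analytic in $\zeta X$ and bounded on sets of bounded Hilbert–Schmidt norm [12, Chapter 9]. Put $D_n(z,\zeta)=\det_3(I-\zeta K(z))$ and $D(z,\zeta)=\det_3(I-\zeta L(z))$. The following is a masked, non-Hermitian form of the spectral convergence theorem of Koltchinskii and Giné [6].

**Proposition 3.1.** *Almost surely, the following holds along every subsequence on which $M_n$ has a limit $W$. The functions $D_n$ tend to $D$ locally uniformly on $\mathbb C^2$, and for real $z$ the $i$th largest eigenvalue of $K(z)$ tends to $\theta_i(z)$.*

See Appendix A for the proof.

Eigenvalues of the tensor product $L(z)$ may pass through each other analytically. The next proposition shows that eigenvalues of $K(z)$ cannot. Let $z_\gamma=\gamma/(\gamma-1)\in(1,\infty]$ be the point at which the retained entries of $K(z)$ vanish.

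**Proposition 3.2.** *Almost surely, for all $n\ge2$ and all $z_0\notin\{0,z_\gamma\}$, any eigenvalue of $K(z)$ that is analytic near $z_0$ is simple at $z_0$.*

The proof is in Appendix B. Consequently, $\lambda_{n,i}(z)$ is simple on the disc $|z|<\min(R_{n,i},z_\gamma)$, and remains the $i$th largest eigenvalue on its real diameter. In particular, a convergent $i$th series sums to the $i$th eigenpair of $K$.

From now on, we work on the event of probability one on which Propositions 3.1 and 3.2 hold. Statements that assume $M_n\to W$ then apply to subsequences as well.

Suppose that $\theta_i(0)$ is a nonzero simple eigenvalue of $L(0)$. Let $R_i$ be the radius of the largest open disc about $0$ to which it continues as an analytic, nonzero and simple eigenvalue of $L(z)$.

**Proposition 3.3 (Limiting radius).** *Let $M_n\to W$.*

*(a) If $0<R\le z_\gamma$ and $R_{n,i}\ge R$ for infinitely many $n$, then $\theta_i$ extends analytically from $(-R,R)$ to $|z|<R$.*

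*(b) If $\theta_i(0)$ is nonzero and simple, then $\min(R_{n,i},z_\gamma)\to\min(R_i,z_\gamma)$. For $\gamma=1$ this reads $R_{n,i}\to R_i$.*

We prove Proposition 3.3 in Appendix C.

## 4 Characterizing the convergent masks

In this section, we turn Proposition 3.3 into conditions on the mask. We begin with a sufficient condition and two necessary ones, all proved in Appendix D.

**Proposition 4.1 (Sufficient condition).** *Let $M_n\to W$, where $W$ is of negative type and $\gamma q>1/2$. Then the $i$th series converges whenever $\lambda_i$ is simple.*

**Proposition 4.2 (Necessary conditions).** *Let $M_n\to W$.*

*(a) If, for some $i$, $R_{n,i}\ge1$ for infinitely many $n$, then $q+\beta_-\ge 1/(2\gamma)$.*

*(b) If $\min_{i\le m}R_{n,i}\ge1$ for infinitely many $n$, then $\beta_+\le2\sqrt{\lambda_m/\lambda_1}$.*

Since $\lambda_m\to0$, Propositions 4.1 and 4.2(b) give our first main result.

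**Theorem 4.3 (Characterization).** *Let $M_n\to W$ with $q>0$, and let the $\lambda_i$ be distinct. The following are equivalent.*

1. *All the series converge for some weight $\gamma$.*
2. *All the series converge for $\gamma=1/q$.*
3. *$W$ is of negative type.*

*If these fail, fix $m$ with $4\lambda_m<\beta_+^2\lambda_1$. Then for every weight, almost surely $\min_{i\le m}R_{n,i}<1$ for all large $n$.*

The eigenvalues are distinct, for instance, for the Gaussian kernel with normal data on the line [10, Section 4.3].

Next, we ask how few entries can be retained. By Proposition 4.2, a mask of low density needs a large $\beta_-$ and a small $\beta_+$. Because $W$ is nonnegative, these requirements conflict.

**Proposition 4.4.** *Every graphon satisfies $\beta_-\le q+\sqrt{2\beta_+}$ and $\beta_-\le\sqrt{q/2}$.*

See Appendix E for the proof. Our second main result needs no assumption on the structure of the masks.

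**Theorem 4.5 (A quarter of the entries).** *Let $M_n$ be any masks, and let $\bar q$ be the upper limit of the fraction of entries they retain.*

*(a) If*
$$\bar q<\frac1{4\gamma}-\Big(\frac{\lambda_m}{\lambda_1}\Big)^{1/4},$$
*then almost surely $\min_{i\le m}R_{n,i}<1$ for all large $n$. Thus the series cannot all converge when $\bar q<1/(4\gamma)$.*

*(b) For every $q\in(1/(4\gamma),1]$ there are masks of limiting density $q$, independent of $k$ and $P$, for which the $i$th series converges whenever $\lambda_i$ is simple.*

*(c) If $\gamma=1$ and $\bar q<(3-\sqrt5)/4\approx0.191$, then every series diverges.*

*Proof.* If the conclusion of (a) fails, pass to a subsequence on which $\min_{i\le m}R_{n,i}\ge1$ and $M_n\to W$. Then $q\le\bar q$, and Propositions 4.2 and 4.4 give

$$\frac1{2\gamma}\le q+\beta_-\le 2q+\sqrt{2\beta_+}\le2q+2(\lambda_m/\lambda_1)^{1/4},$$

a contradiction. For (c), the same argument gives $q+\sqrt{q/2}\ge1/2$, that is, $q\ge(3-\sqrt5)/4$. The masks in (b) are constructed in Section 5.3. ∎

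## 5 Convergence of specific approximation schemes

In this section, we apply our results to patterns considered in [9], and then to patterns that behave better.

### 5.1 The Nyström method

Let $M_n$ retain the top left $l\times l$ block, and let $\gamma=1$. Let $(\lambda,v)$ be an eigenpair of this block with $\lambda\neq0$ simple, and let $C$ consist of the first $l$ columns of $K$. The first-order partial sum of the eigenvector series is $Cv/\lambda$, which is the Nyström vector up to scale [9].

For $0<p<1$, write $\bar p=1-p$ and define, for $t\ge0$,

$$\rho(t)=\begin{cases}\dfrac{p}{\sqrt{\bar p(\bar p+tp)}}, & t\bar p\le4,\\[3mm] \dfrac{2p}{(t-2)\bar p+\sqrt{t\bar p(t\bar p-4)}}, & t\bar p\ge4.\end{cases}$$

**Theorem 5.1.** *Let $l/n\to p\in(0,1)$, let $\lambda_i$ be simple, and set $t_i=(\lambda_1+\lambda_i)^2/(\lambda_1\lambda_i)$. For $\gamma=1$, almost surely $R_{n,i}\to\rho(t_i)$. Hence the $i$th series converges for $p>p_i$ and diverges for $p<p_i$, where*

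$$p_i=\frac{t_i-2+\sqrt{t_i^2+4}}{2t_i},\qquad p_1=\frac{1+\sqrt5}4 .$$

*If $p\le1/2$, every series diverges for every weight $\gamma$.*

The proof is in Appendix F. Note that $p_i\to1$ as $i\to\infty$. The case $l=o(n)$ with $\gamma=1$ is covered by Theorem 4.5(c). So the known accuracy of the Nyström method for small samples cannot be attributed to the convergence of this series.

### 5.2 Band and block masks

Suppose that $S,S'\subset[0,1]$ are disjoint sets of measure $\varepsilon>0$, with $W=1$ on $S\times S$ and $W=0$ on $S\times S'$. Testing on $1_S-1_{S'}$ gives $\beta_+\ge\varepsilon/2$. This applies to a single principal block, to block-diagonal masks, and to band masks, provided their widths are proportional to $n$ and $q<1$. For none of these does any weight make all the series converge.

Now let $W$ be a step function given by a finite $0$–$1$ matrix $w$. Then *$W$ is of negative type if and only if its zeros form disjoint diagonal blocks, after reordering*. This is a variant of Smith's theorem on complete multipartite graphs [13].

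To see it, note first that $1-\sum_j1_{S_j\times S_j}$ is of negative type. Conversely, suppose that $c^Twc\le0$ whenever $\sum_a c_a=0$, and that $w_{ab}=0$ for some $a\ne b$. Taking $c=e_a-e_b$ gives $w_{aa}=w_{bb}=0$. This $c$ maximizes the form on the zero-sum vectors, so $wc$ is constant, and its $a$th entry is zero. Thus rows $a$ and $b$ coincide, which gives the block structure.

### 5.3 Column masks and masks of minimal density

For $0<\alpha\le1$ and $0<p<1$, let $W_{\alpha,p}$ equal $\alpha$ on $[0,p]^2$, $0$ on $(p,1]^2$, and $1$ elsewhere. Its density is $q=\alpha p^2+2p\bar p$.

**Proposition 5.2.** *Let $M_n\to W_{\alpha,p}$. If $2q-\alpha p>1/(2\gamma)$, the $i$th series converges whenever $\lambda_i$ is simple. If $2q-\alpha p<1/(2\gamma)$, every series diverges.*

We prove Proposition 5.2 in Appendix G.

For $\alpha=1$, the mask consists of the first $pn$ rows and columns. Up to symmetry, these are the entries that the Nyström method evaluates. With $\gamma=1$, the threshold is $p=(3-\sqrt5)/4$, however small $\lambda_i$ or its eigengap may be.

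Proposition 5.2 also yields Theorem 4.5(b). If $1/(4\gamma)<q\le1/2$, choose $0<\alpha<2q-1/(2\gamma)$, and then $p\in(0,1/2]$ so that $W_{\alpha,p}$ has density $q$. If $q>1/2$, apply Proposition 4.1 to $W\equiv q$.

### 5.4 Random masks

Retaining each symmetric pair of entries independently with probability $q$ gives $W\equiv q$, so $\beta_+=\beta_-=0$. By Proposition 4.2(a), every series diverges when $\gamma q<1/2$. The constant in Proposition 4.1 is therefore sharp as well.

## 6 Numerical examples

In this section, we evaluate the formulas above; no simulation is involved. Table 1 lists the limiting radius for the Nyström mask. Its first column of radii corresponds to retaining 20% of the entries, the budget used in the experiments of [9].

| $\lambda_1/\lambda_i$ | $p=\sqrt{0.2}$ | $p=0.8$ | $p=0.9$ | Threshold $p_i$ |
|---|---|---|---|---|
| 1 | 0.39 | 0.97 | 1.48 | 0.809 |
| 2 | 0.38 | 0.92 | 1.40 | 0.825 |
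| 10 | 0.09 | 0.57 | 0.86 | 0.924 |

*Table 1: The limit of $R_{n,i}$ for the Nyström mask with $\gamma=1$.*

Next, take $\gamma=1$ and compare the block of size $0.8n$ with its complement, the column mask with $p=0.2$. The perturbation $E=K-K^s$ is itself a masked kernel matrix, so Proposition 3.1 gives its limiting norm.

| Mask | Entries retained | $\lim\lVert E\rVert_2/\lambda_1$ | Series of simple eigenvalues |
|---|---|---|---|
| Block | 64% | 0.512 | all diverge |
| Complement | 36% | 0.800 | all converge |

*Table 2: The mask with the smaller perturbation gives the divergent series.*

The criteria of [5, 14, 16] do not detect the convergence in the second row. Each of them implies $|u^TEu|<g/2$, where $u$ is the unperturbed eigenvector and $g$ its eigengap. For the column mask, $\lambda_{n,i}(z)$ tends, uniformly near $0$, to

$$\tfrac12\lambda_i\Big(p+z\bar p+\sqrt{(p-z\bar p)^2+4p\bar p}\Big).$$

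At $p=0.2$ this gives $u^TEu=\lambda_{n,i}'(0)\to0.303\ldots\lambda_i$, whereas $\limsup g<0.513\lambda_i$.

## 7 Summary and future work

We determined the limiting radius of convergence of perturbation-based kernel approximations. The masks for which rescaling makes all the series converge are those of negative type, which excludes the Nyström, block-diagonal and band masks. Without rescaling, the critical fraction of entries is $1/4$.

If only the leading series is required to converge, Theorem 4.5 places the critical fraction between $(3-\sqrt5)/4$ and $1/4$, and we have not determined it. Our results also concern a fixed kernel and masks chosen independently of the data. They do not cover bandwidths that shrink with $n$, or the scheme of [9] that retains the largest entries.

## Appendix A. Proof of Proposition 3.1

Write $K(z)=M_n(z)\circ K$, where $M_n(z)_{ab}=(1-z)\gamma(M_n)_{ab}+z$. Since $|k|\le1$,

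$$\|K(z)\|_F\le\gamma|1-z|+|z|.\tag{1}$$

Fix $j\ge3$ and a rational $z$, and expand $\operatorname{tr}K(z)^j$ over $j$-tuples of indices. Tuples with a repeated index contribute $O(1/n)$. For any other tuple, the product of the kernel values has expectation $\operatorname{tr}T^j$. Changing one data point changes the trace by $O(1/n)$. The bounded differences inequality and the Borel–Cantelli lemma therefore give, almost surely,

$$\operatorname{tr}K(z)^j-\operatorname{tr}T^j\cdot n^{-j}\operatorname{tr}M_n(z)^j\to0 .$$

The left side is a polynomial of degree at most $j$ in $z$. So on a single event of probability one, this holds for all $j\ge3$ and all complex $z$.

Expanding the entries of $M_n(z)$ expresses $n^{-j}\operatorname{tr}M_n(z)^j$ through the averages of Section 2.3, with $F$ ranging over subgraphs of the $j$-cycle. If $M_n\to W$, it thus tends to $\operatorname{tr}W(z)^j$, and $\operatorname{tr}K(z)^j\to\operatorname{tr}L(z)^j$.

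Near the origin, $\log D_n=-\sum_{j\ge3}\zeta^j\operatorname{tr}K(z)^j/j$, so $D_n\to D$ there by dominated convergence. By (1), the $D_n$ are locally bounded on $\mathbb C^2$. Vitali's theorem gives locally uniform convergence.

For real $z$, Hurwitz's theorem now shows that the eigenvalues away from zero converge, with multiplicity. Also, the $i$th largest eigenvalue is at least $-\|K(z)\|_F/\sqrt{n-i+1}$, which tends to zero. Hence it tends to $\theta_i(z)$. ∎

## Appendix B. Proof of Proposition 3.2

Fix $n$, put $N=\binom n2$, and regard the off-diagonal entries of $K$ as a variable $\xi\in(\mathbb C\setminus\{0\})^N$. For $z\notin\{0,z_\gamma\}$, let $X=\lambda I-K(z)$ and $\chi(\xi,z,\lambda)=\det X$. Each off-diagonal entry $X_{ab}$ is $\xi_{ab}$ times a nonzero factor depending on $z$. In particular,

$$Xe_a\ne0\quad\text{for every coordinate vector }e_a.\tag2$$

Let $\Sigma$ be the set of $(\xi,z,\lambda)$ where $\chi=\partial_z\chi=\partial_\lambda\chi=0$. We claim that its projection to $\xi$ has measure zero in $\mathbb C^N$.

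*Corank one.* Here $\operatorname{adj}X$ is a nonzero multiple of $uu^T$, where $u$ spans the kernel. By (2), $u$ has two nonzero coordinates $u_a,u_b$, so $\partial\chi/\partial\xi_{ab}\ne0$. Thus this part of $\{\chi=0\}$ is a smooth hypersurface, and its points in $\Sigma$ are the critical points of its projection to $\xi$. By Sard's theorem their image has measure zero.

*Corank $r\ge2$.* We use a transversality argument familiar from the strong Arnold property [3]. The complex symmetric matrices of corank $r$ form a manifold of codimension $r(r+1)/2\ge3$. Under the trace pairing, the annihilator of its tangent space at $X$ consists of the symmetric $Y$ with $XY=0$.

Varying $\xi$ moves $X$ in all directions with zero diagonal. These directions are annihilated only by diagonal $Y$, and by (2) no nonzero diagonal $Y$ satisfies $XY=0$. So the map $(\xi,z,\lambda)\mapsto X$ is transversal to the manifold. The preimage has dimension at most $(N+2)-3<N$, which proves the claim.

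By Chevalley's theorem, the projection of $\Sigma$ is constructible. Having measure zero, it lies in the zero set of a nonzero polynomial. By (G), the actual entries of $K$ almost surely avoid this zero set and are all nonzero.

Finally, an analytic eigenvalue $\lambda(z)$ satisfies $\partial_z\chi+\lambda'(z)\partial_\lambda\chi=0$. If it were multiple at $z_0$, both partial derivatives would vanish there, giving a point of $\Sigma$. ∎

## Appendix C. Proof of Proposition 3.3

**Part (a).** By (1) and Montel's theorem, a subsequence of the $\lambda_{n,i}$ converges locally uniformly on $|z|<R$ to an analytic function $f$. By Proposition 3.2, $\lambda_{n,i}(z)$ is the $i$th largest eigenvalue on $(-R,R)$. Hence $f=\theta_i$ there, by Proposition 3.1.

**Part (b), upper bound.** In the setting of (a), we show that $f(z)$ is a nonzero simple eigenvalue of $L(z)$ throughout the disc. This gives $R\le R_i$.

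The set $\Omega=\{f\ne0\}$ is connected and contains $0$. On it, $D(z,1/f(z))=0$ by Proposition 3.1. On each compact subset of $\Omega$, the functions $\partial_\zeta D_n(z,1/\lambda_{n,i}(z))$ are eventually defined, and have no zeros by Proposition 3.2. Their limit $\partial_\zeta D(z,1/f(z))$ is nonzero at $z=0$. By Hurwitz's theorem it has no zeros, so $f(z)$ is a simple eigenvalue on $\Omega$.

It remains to exclude zeros of $f$. If $R>1$, then $f(1)=\lambda_i>0$. For $z\ne1$, the value $h(z)=f(z)/(1-z)$ is zero or an eigenvalue of

$$\gamma\,T\otimes W+\frac z{1-z}\,T\otimes J .$$

Since $T\otimes J$ is positive semidefinite, $\operatorname{Im}h\ge0$ on the upper half-disc. If $h$ is constant, it equals $\theta_i(0)\ne0$. Otherwise $\operatorname{Im}h>0$ there, and by reflection all zeros of $h$ are real.

A real zero of order at least two would give $h$ a negative imaginary part at nearby points of the upper half-disc. A simple real zero would make $f$ change sign, although $f=\theta_i\ge0$ on the real diameter. So $f$ has no zeros.

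**Part (b), lower bound.** Let $R<R_i$, and let $f$ be the eigenvalue in the definition of $R_i$. By compactness, there is $\varepsilon>0$ such that, for all $|z|\le R$, the simple zero $1/f(z)$ is the only zero of $D(z,\cdot)$ in the closed $\varepsilon$-disc around it.

By Rouché's theorem, for large $n$ the function $D_n(z,\cdot)$ has exactly one zero $\zeta_n(z)$ in that disc. Then $1/\zeta_n(z)$ is an analytic simple eigenvalue of $K(z)$ on $|z|<R$. At $z=0$ it tends to the simple eigenvalue $\theta_i(0)$, so by Proposition 3.1 it is eventually the $i$th largest. Thus $R_{n,i}\ge R$ for large $n$. ∎

## Appendix D. Proofs of Propositions 4.1 and 4.2

Set

$$\tau=\frac z{\gamma(1-z)},\qquad A(\tau)=W+\tau J,\qquad\text{so that}\qquad W(z)=\gamma(1-z)A(\tau).$$

The disc $|z|<1$ corresponds to the half-plane $H=\{\operatorname{Re}\tau>-1/(2\gamma)\}$.

The operator $\tau J$ is normal and $\|W\|\le1$. Hence for $|\tau|>2$, $A(\tau)$ has one simple analytic eigenvalue $\omega(\tau)$ with $|\omega(\tau)-\tau|\le1$, and the rest of its spectrum lies in the closed unit disc. Removing the disc $|\tau|\le2$ from a half-plane leaves a connected set, which we use below when applying the identity theorem.

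The next lemma is a standard type of enclosure for block operators [15].

**Lemma D.1.** *If $\operatorname{Re}\tau+q>\beta_+$, then $A(\tau)$ has exactly one eigenvalue with real part greater than $\beta_+$. If $\operatorname{Re}\tau+q<-\beta_-$, it has exactly one with real part less than $-\beta_-$. In each case this eigenvalue is simple, analytic in $\tau$, and equal to $\omega(\tau)$ for $|\tau|>2$.*

*Proof.* Split $L^2[0,1]$ into constants and functions of mean zero, so that

$$A(\tau)=\begin{pmatrix}\tau+q&b^*\\ b&B\end{pmatrix}.$$

Let $(c,v)$ be an eigenvector with eigenvalue $x$. Pair the two eigenvalue equations with $c$ and $v$, and compare real parts. This gives

$$(\operatorname{Re}\tau+q-\operatorname{Re}x)|c|^2=\langle v,(B-\operatorname{Re}x)v\rangle .$$

In the first case, the strip $\beta_+<\operatorname{Re}x<\operatorname{Re}\tau+q$ therefore contains no spectrum. This remains true as $b$ is scaled to zero. So the total multiplicity to the right of the strip equals its value at $b=0$, which is one. This simple eigenvalue is analytic, and equals $\omega$ for large real $\tau$, hence wherever $|\tau|>2$. The second case is symmetric. ∎

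**Lemma D.2.** *Let $c>1/(2\gamma)$. Suppose that $\omega$ continues to an analytic, nonzero and simple eigenvalue $\nu(\tau)$ of $A(\tau)$ on $\operatorname{Re}\tau>-c$, and that no other eigenvalue is a positive multiple of $\nu(\tau)$ there. Then the $i$th series converges whenever $\lambda_i$ is simple.*

*Proof.* The function $\nu$ is real and nonzero on $[0,\infty)$, hence positive. So $\nu(0)$ is the only positive eigenvalue of $W$, and $f(z)=\gamma(1-z)\lambda_i\nu(\tau)$ satisfies $f(0)=\theta_i(0)$.

By hypothesis, $f$ is a nonzero simple eigenvalue of $L(z)$ on an open set containing the closed unit disc with $z=1$ removed. As $z\to1$ we have $\nu(\tau)=\tau+O(1)$, so $f(z)\to\lambda_i$. This is a simple eigenvalue of $L(1)=T\otimes J$, and therefore $f$ continues through $z=1$ as a nonzero simple eigenvalue. Thus $R_i>1$, and Proposition 3.3(b) applies. ∎

**Proof of Proposition 4.1.** Since $\beta_+=0$, Lemma D.1 shows that for $\operatorname{Re}\tau>-q$ exactly one eigenvalue has positive real part. Apply Lemma D.2 with $c=q$. ∎

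**Proof of Proposition 4.2(a).** By Proposition 3.3(a), the function

$$\nu(\tau)=\frac{\theta_i(z)}{\gamma(1-z)\lambda_i}\tag3$$

extends analytically to $H$, and it is nonnegative at the real points of $H$. For large real $\tau$ we have $\lambda_i\omega(\tau)>\lambda_1$. The $i$ largest eigenvalues of $T\otimes A(\tau)$ are then $\lambda_1\omega,\dots,\lambda_i\omega$, so $\nu=\omega$. Hence $\nu=\omega$ on $H\cap\{|\tau|>2\}$.

Suppose that $q+\beta_-<1/(2\gamma)$. Then the strip $-1/(2\gamma)<\operatorname{Re}\tau<-q-\beta_-$ is nonempty. On it, both $\nu$ and the second eigenvalue of Lemma D.1 are analytic. They equal $\omega$ where $|\tau|>2$, so they agree on the whole strip. At a real point of the strip one is nonnegative and the other negative, a contradiction. ∎

**Proof of Proposition 4.2(b).** The functions (3), for $i\le m$, all continue $\omega$, so they coincide. Thus, for every $\tau\ge0$, the largest eigenvalue of $A(\tau)$ is $\nu(\tau)$, and the $m$ largest eigenvalues of $T\otimes A(\tau)$ are $\lambda_1\nu,\dots,\lambda_m\nu$.

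Let $\nu_2$ be the second largest positive eigenvalue of $A(\tau)$, or zero if there is none. If $\nu_2>0$, then $\lambda_1\nu_2$ is a further eigenvalue of the tensor product, so it is at most $\lambda_m\nu$. With $r=\lambda_m/\lambda_1$, we get

$$\nu_2\le r\nu\le r(1+\tau)=:\eta .$$

If $r>1/4$, the claim follows from $\beta_+\le1$. Otherwise, choose $\tau$ so that $\tau-\eta=1/(2\sqrt r)$. Then $\eta=(r+\sqrt r/2)/(1-r)\le\frac43\sqrt r$.

Let $g$ be a real unit function of mean zero, and let $y=\langle g,Wg\rangle$. The compression of $A(\tau)$ to the span of $1$ and $g$ has diagonal entries $\tau+q$ and $y$. Its off-diagonal entry is $e=\langle W1-\frac12,g\rangle$, so $|e|\le\frac12$. By the min-max principle, its smaller eigenvalue $\mu$ is at most $\nu_2\le\eta$. Its characteristic equation gives

$$y=\mu+\frac{e^2}{\tau+q-\mu}\le\eta+\frac1{4(\tau-\eta)}\le\frac{11}6\sqrt r .$$

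Taking the supremum over $g$ completes the proof. ∎

## Appendix E. Proof of Proposition 4.4

Assume that $\beta_->0$, and let $g$ be a real unit eigenfunction of $B$ with eigenvalue $-\beta_-$. Then $Wg+\beta_-g$ is constant. Since $g$ has mean zero, $|Wg|=|(W-\frac12J)g|\le\frac12$ pointwise. Hence $g$ takes values in an interval of length $1/\beta_-$.

Cut this interval into $N$ equal pieces, and let $V$ be the span of the indicators of their preimages. Then $1\in V$ and $\dim V\le N$. The orthogonal projection $\hat g$ of $g$ onto $V$ has mean zero. The error $\delta=\|g-\hat g\|$ is at most $\min\{1,1/(2N\beta_-)\}$, so $\beta_-\delta^2\le1/(2N)$.

Suppose that $\hat g\ne0$, and put $e=\hat g/\|\hat g\|$. Then $\langle e,g\rangle^2=1-\delta^2$, and so

$$\langle e,We\rangle\le-\beta_-(1-\delta^2)+\beta_+ .$$

The compression of $W$ to $V$ has nonnegative trace, as is seen in the basis of normalized indicators. Computing this trace in an orthonormal basis that begins with $1$ and $e$ gives $0\le q-\beta_-(1-\delta^2)+(N-1)\beta_+$. Thus

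$$\beta_-\le q+(N-1)\beta_++\frac1{2N}.$$

This also holds if $\hat g=0$, since then $\delta=1$. For the first inequality, take $N=\lceil(2\beta_+)^{-1/2}\rceil$, or let $N\to\infty$ if $\beta_+=0$.

For the second, note that $\langle g,Wg\rangle=-\beta_-$ and $\langle|g|,W|g|\rangle\ge\beta_-$. So $W$ has two eigenvalues of modulus at least $\beta_-$, and $2\beta_-^2\le\iint W^2\le q$. ∎

## Appendix F. Proof of Theorem 5.1

Let $\gamma=1$. The operator $W(z)$ acts on the span of $1_{[0,p]}$ and $1_{(p,1]}$, and vanishes on its orthogonal complement. On this span, its two eigenvalues satisfy $\nu_++\nu_-=p+z\bar p$ and $\nu_+\nu_-=p\bar pz(1-z)$. For $t\ge0$, the equation

$$(\nu_++\nu_-)^2=t\,\nu_+\nu_-\tag4$$

reads $\bar p(\bar p+tp)z^2-(t-2)p\bar pz+p^2=0$. Its discriminant is $p^2t\bar p(t\bar p-4)$, so the smallest modulus of a root is $\rho(t)$. The function $\rho$ is continuous and strictly decreasing.

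Consider the disc $|z|<\rho(t_i)$. There, (4) fails for all $t\in[0,t_i]$, and $t_i\ge4$. Eigenvalues of equal modulus would satisfy (4) for some $t\in[0,4]$. So we can label them analytically on the disc, with $|\nu_+|>|\nu_-|$ and $\nu_+(0)=p$.

An equality $\lambda_i\nu_+=\lambda_j\nu_-$ would force $\nu_-/\nu_+\in[\lambda_i/\lambda_1,1)$. It would thus give (4) for some $t\in(4,t_i]$, which is impossible. Hence $\lambda_i\nu_+$ is nonzero and simple on the disc, and $R_i\ge\rho(t_i)$.

On the boundary circle, there is a point where (4) holds with $t=t_i$. This equation factors as

$$(\lambda_i\nu_+-\lambda_1\nu_-)(\lambda_1\nu_+-\lambda_i\nu_-)=0 .$$

Since $|\nu_-|\le|\nu_+|$ there by continuity, the first factor vanishes. So $\lambda_i\nu_+$ is zero or multiple at this point, and $R_i=\rho(t_i)$. Proposition 3.3(b) gives the limit of $R_{n,i}$.

When $t\bar p\ge4$, we have $\rho(t)\le p/(1+p)<1$. It follows that $\rho(t_i)-1$ has the sign of $t_ip^2-(t_i-2)p-1$, whose positive root is $p_i$.

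Finally, let $\gamma$ be arbitrary, and suppose that $R_{n,i}\ge1$ for infinitely many $n$. The function (3) is analytic on $H$. Since it continues $\omega$, it satisfies

$$(2\nu-\tau-p)^2=(\tau+p)^2-4p\bar p\tau .$$

The right side has simple zeros at $\tau=p(1-2p)\pm2\mathrm{i}p\sqrt{p\bar p}$. For $p\le1/2$ these lie in $H$, which is impossible for the square of an analytic function. ∎

## Appendix G. Proof of Proposition 5.2

The operator $A(\tau)$ acts on the same two-dimensional space as in Appendix F. Its trace there is $\tau+\alpha p$, and its determinant is $-p\bar p\,(1+(2-\alpha)\tau)$.

Suppose that one of its two eigenvalues is zero, or that their ratio is positive. If $\tau$ is real, the determinant is nonnegative, so $\tau\le-1/(2-\alpha)$. If $\tau$ is not real, the determinant is nonzero, so for some $t\ge4$,

$$(\tau+\alpha p)^2+tp\bar p\,(1+(2-\alpha)\tau)=0 .$$

The nonreal roots of this real quadratic satisfy

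$$\operatorname{Re}\tau=-\alpha p-\tfrac t2(2-\alpha)p\bar p\le-\alpha p-2(2-\alpha)p\bar p=-(2q-\alpha p).$$

Set $c=\min\{1/(2-\alpha),\,2q-\alpha p\}$. On $\operatorname{Re}\tau>-c$, the two eigenvalues are therefore nonzero and their ratio is not positive. In particular they are distinct and analytic, and one of them continues $\omega$. If $2q-\alpha p>1/(2\gamma)$, then $c>1/(2\gamma)$ because $\alpha>0$, and Lemma D.2 gives convergence.

For divergence, note that the only nonzero eigenvalue of $B$ is $\operatorname{tr}W-q=\alpha p-q<0$. Thus $q+\beta_-=2q-\alpha p$, and Proposition 4.2(a) applies. ∎
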